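\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\title{Bounding the Cost of Watermarked Game Solving\\ via Single-Infoset Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	An agent for an imperfect-information game can be watermarked by perturbing the utilities from which it learns, and Kim and Sandholm bounded how exploitable the resulting strategies are.
	However, their proof passes through two intermediate regret bounds and imports the counterfactual regret decomposition theorem, which does most of the work.
	We give a direct proof, which a) yields the same bound for arbitrary local learners; b) needs no lemma, no recursion for values, and no regrets of subtrees; and c) consists of a single estimate.
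	We turn a best response into the learner's strategy one information set at a time, and each swap costs at most the corresponding term of the bound.
	An example shows that the bound can hold with equality.
\end{abstract}

\section{Introduction}

Strong game-playing programs can be used to cheat, and they can be copied without permission.
A watermark helps to expose both by leaving a statistical trace in a program's moves.
\citet{kirchenbauer} watermarked language models by favoring a pseudo-random `green' list of tokens, and \citet{kfs} carried the idea over to perfect-information games.

To handle imperfect information, \citet{ks} introduced \textit{perturbed regret minimization}, in which the learner at every information set receives a small bonus for green actions and a small penalty for the others.
Their main theorem bounds the exploitability of the output by the learners' regrets plus a fixed charge per information set.
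Its proof relies on the decomposition theorem behind \textit{counterfactual regret minimization (CFR)} \citep{zinkevich}, so a reader who wants the whole argument must go through that theorem as well.

In this paper, we prove their theorem from the definitions.
The bound has one term per information set, and our proof has one step per information set.
This is a hybrid argument, a classical device, and its closest precedent is the layer-by-layer analysis of CFR by \citet{bai}.
Our contribution is a simplification: when only one information set changes, the effect can be read off the definition of counterfactual utility and compared at once with the perturbed learner's regret.
The complete proof takes three short paragraphs (Appendix~\ref{sec:main-proof}).

\section{Notation and Background}

This section fixes the model and the algorithm, and then reviews the existing proofs.

\subsection{Extensive-Form Games (EFGs)}

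We consider a finite \textit{two-player zero-sum (2p0s) extensive-form game (EFG)}, possibly with chance moves.
A terminal history $z$ pays $u_i(z)$ to player $i \in \{1, 2\}$, with $u_1 + u_2 = 0$, and $-i$ denotes the opponent of $i$.
The histories at which $i$ moves are partitioned into \textit{information sets (infosets)} $\mathcal I_i$, and $\mathcal I = \mathcal I_1 \cup \mathcal I_2$.
A strategy $\sigma_i$ assigns to each $I \in \mathcal I_i$ a distribution $\sigma_i(I) \in \Delta^{A(I)}$ over its actions $A(I)$.
Under a profile $\sigma = (\sigma_1, \sigma_2)$, the probability of $z$ is the product of the probabilities of its moves, and $u_i(\sigma)$ is the expectation of $u_i(z)$.

The tree-form model of \citet{ks} presupposes \textit{perfect recall}: all histories in an infoset $I \in \mathcal I_i$ are preceded by the same list of infoset-action pairs of $i$.
We call the length of this list the \textit{depth} of $I$.
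Along any play, the successive infosets of a player thus have depths $0, 1, 2, \ldots$

\subsection{Nash Equilibrium (NE)}

The \textit{exploitability} $\epsilon$ of a profile $\sigma$ is the mean of the two players' gains from deviating to a best response.
Since $u_1(\sigma) + u_2(\sigma) = 0$, this says that
\begin{equation}
	2\epsilon = \max_{\sigma_1'} u_1(\sigma_1', \sigma_2) + \max_{\sigma_2'} u_2(\sigma_1, \sigma_2').
	\label{eq:exploitability}
\end{equation}
Both gains are nonnegative, so neither exceeds $2\epsilon$; that is, $\sigma$ is a \textit{$2\epsilon$-Nash equilibrium ($2\epsilon$-NE)}.

\subsection{Regret Minimization}

Algorithms of the CFR family keep one learner at every infoset.
At time $t$, the learners' outputs form a profile $\sigma^{(t)}$.
The \textit{counterfactual utility} of action $a$ at $I \in \mathcal I_i$ is
\begin{equation}
	\vec u_I^{(t)}[a] = \sum_{z \text{ in which } a \text{ is taken at } I} \pi_I^{(t)}(z) \, u_i(z),
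	\label{eq:counterfactual}
\end{equation}
where $\pi_I^{(t)}(z)$ is the product of the probabilities under $\sigma^{(t)}$ of all moves in $z$, chance included, \textit{except those that $i$ makes before or at $I$}.
In words, it is the utility of taking $a$ and following the learners afterward, weighted by the opponent and chance.
This is also the vector that the regret circuit of \citet{circuits} passes to the learner that mixes the actions at $I$.

After $T$ iterations, the algorithm returns the \textit{average strategy profile} $\bar\sigma$.
The average is taken in sequence form \citep{vonstengel}, in which utilities are linear in each player's strategy.
Playing against $\bar\sigma_{-i}$ therefore amounts to playing against a uniformly random iterate:
\begin{equation}
	u_i(\sigma_i, \bar\sigma_{-i}) = \frac1T \sum_{t = 1}^T u_i(\sigma_i, \sigma_{-i}^{(t)}) \quad \text{for every } \sigma_i.
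	\label{eq:average}
\end{equation}
Updates are simultaneous and the average is uniform, as in the analysis of \citet{ks}.

\subsection{Watermarking Game-Playing Agents}

Perturbed regret minimization has a green-list size $\gamma \in (0, 1)$ and a hardness $\delta \ge 0$.
Each infoset-action pair $(I, a)$ is labeled green or red; our proof allows any labeling.
Put $\vec w_I[a] = \delta$ for green pairs and $\vec w_I[a] = -\delta\gamma/(1 - \gamma)$ for red ones.
These two values differ by
\[
	\kappa = \delta/(1 - \gamma).
\]
The learner at $I \in \mathcal I_i$, called the \textit{component} at $I$, observes $\vec u_I^{(t)} + \vec w_I$.
Its regret is therefore
\begin{equation}
	R_I^{(T)} = \max_{\vec b \in \Delta^{A(I)}} \sum_{t = 1}^T \bigl\langle \vec u_I^{(t)} + \vec w_I, \; \vec b - \sigma_i^{(t)}(I) \bigr\rangle.
	\label{eq:regret}
\end{equation}

\subsection{Shortcomings in the Literature}

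\citet{ks} first bound an unperturbed regret at each infoset.
They then bound each player's overall regret by citing the CFR decomposition \citep[Proposition 4.1]{thesis}, and finally convert overall regret into exploitability.
We know of no other proof of their theorem, but one can be assembled from any proof of the decomposition.
Those known to us are of three kinds.

First, \citet{zinkevich} and \citet{laminar} define a regret for every subtree, prove a recurrence for it, and solve the recurrence by induction.
Regret circuits \citep{circuits} organize this induction into rules for Cartesian products and convex hulls.

Second, \citet{liu} deduce the decomposition from an exact identity, which writes the gain from a deviation as a reach-weighted sum of local gains; see \citet{lihuang} and \citet{sullins} for recent uses.
The deduction is immediate, but the identity has to be established first, which \citet{liu} do using a recursion between the values of actions and those of infosets.

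Third, and closest to this paper, \citet[Lemma E.1]{bai} interpolate between a deviation and the learner's strategy one layer of the game at a time.
This avoids regrets of subtrees.
However, each step changes many infosets, so the argument introduces a regret for each layer and expands it into a reach-weighted sum over that layer.
Our proof is of this third kind, with the layer regrets and their expansion removed.

\section{Bounding Exploitability via Single-Infoset Swaps}

We now describe the argument.
Let a player start with a best response and surrender its infosets to the learners one by one, deepest first.
When an infoset's turn comes, everything below it is already played by the learners, so its actions are worth exactly the counterfactual utilities computed during the run.
The player's moves above it still follow the best response, so they contribute only a constant factor between $0$ and $1$.
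The swap therefore costs no more than the positive part of the component's average regret, plus $\kappa$.
Once all infosets are swapped, the player earns its self-play utility, and the two players' self-play utilities sum to zero.

\subsection{Analysis}

The following is Theorem~1 of \citet{ks}.
Both results of this subsection are proved in Appendix~\ref{sec:omitted-proofs}.

\begin{theorem}
	Run $T \ge 1$ iterations of perturbed regret minimization, with any components and any $\gamma \in (0, 1)$ and $\delta \ge 0$, on a 2p0s EFG with infosets $\mathcal I$.
	Then $\bar\sigma$ is a $2\epsilon$-NE, where its exploitability $\epsilon$ satisfies
	\[
		2\epsilon \le \frac1T \sum_{I \in \mathcal I} \max\{0, R_I^{(T)}\} + \frac{\delta|\mathcal I|}{1 - \gamma}.
	\]
	\label{thm:main}
\end{theorem}
\begin{remark}
	For $\delta = 0$, this is the usual guarantee of the CFR framework.
	Our proof does not assume that case, and the watermark adds only one inner product to it.
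\end{remark}

Their rate for watermarked CFR follows by choosing \textit{regret matching} \citep{hart} for the components.

\begin{corollary}
	In Theorem~\ref{thm:main}, suppose that all components use regret matching, that no infoset has more than $m$ actions, and that each player's payoffs lie in an interval of length $\Delta$.
	Then
	\[
		2\epsilon \le |\mathcal I| \left(\Delta + \frac{\delta}{1 - \gamma}\right) \sqrt{\frac mT} + \frac{\delta|\mathcal I|}{1 - \gamma}.
	\]
	\label{cor:cfr}
\end{corollary}

\section{Discussion}

We comment on the origins of the argument and on how much it gives away.

\subsection{Relation to Earlier Arguments}

Undoing a deviation from its last decision backward is the idea behind the one-shot deviation principle \citep[see][]{hendon}, and it is akin to the performance difference lemma of \citet{kakade}.
That counterfactual utility, scaled by the player's own reach probability, measures the effect of a local change is familiar from policy gradients in games \citep{srinivasan}.
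The final cancellation is the standard link between regret and equilibrium, and the perturbation is bounded by its range, as in \citet{ks}.

What we claim is thus a more economical proof, built from known ideas.
Indeed, adding the costs of our swaps without estimating them would give back the identity of \citet{liu}.
The saving over the first two kinds of proof is the whole recursive apparatus.
The saving over \citet{bai} is smaller: it is the intermediate stage of layers.

\subsection{Can the Bound Be Improved?}

In terms of $|\mathcal I|$, it cannot.
Let $\gamma$ be rational.
Chance picks one of $n$ infosets of Player~1 uniformly, Player~1 moves once, and the game ends.
At each infoset, a $\gamma$ fraction of the actions are green and pay $0$, while the rest are red and pay $n\kappa$.
The counterfactual utilities are $0$ and $\kappa$, and after perturbation they are $\delta$ and $\kappa - \gamma\kappa = \delta$.
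Hence every component has zero regret, whatever it plays.
If the components break ties in favor of green actions, then $2\epsilon = n\kappa = \delta|\mathcal I|/(1 - \gamma)$, and Theorem~\ref{thm:main} holds with equality.

In deeper games, the proof gives more.
A swap costs nothing if the best response's own earlier moves rule out the infoset ($p = 0$ in Appendix~\ref{sec:main-proof}).
Such infosets may be dropped from both terms of the bound, in line with the reach-weighted regret bound of \citet[Theorem 2]{laminar}.

\section{Conclusions and Future Research}

We proved the exploitability bound for perturbed regret minimization by charging each of its terms to one swap at one infoset, and we showed that the bound can be attained.
The argument uses only the size of the perturbation and ignores which actions it favors.
It would be interesting to find an equally short argument for detectability, that is, a lower bound on how often green actions are played in games with many nearly optimal strategies.

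\appendix
\setcounter{secnumdepth}{2}

\section{Omitted Proofs}
\label{sec:omitted-proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main-proof}

\begin{proof}
	Fix a player $i$ and a best response $\sigma_i^*$ to $\bar\sigma_{-i}$, and draw $t$ uniformly from $\{1, \ldots, T\}$.
	Starting from the profile $(\sigma_i^*, \sigma_{-i}^{(t)})$, go through the infosets $I \in \mathcal I_i$ in a fixed order, deepest first, and replace $\sigma_i^*(I)$ by $\sigma_i^{(t)}(I)$.
	The final profile is $\sigma^{(t)}$.

	Consider the swap at $I$.
	The moves of $i$ that lead to $I$ are the same for all histories in $I$ and still follow $\sigma_i^*$, so their probabilities multiply to a number $p \in [0, 1]$ that does not depend on $t$.
	The moves of $i$ after $I$, and all moves of the opponent, follow $\sigma^{(t)}$.
	So, by~\eqref{eq:counterfactual}, if $\vec b$ is played at $I$, the terminal histories that pass through $I$ contribute $p\langle \vec u_I^{(t)}, \vec b\rangle$ to the utility of $i$; the others do not involve $\vec b$.
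	In expectation over $t$, the swap thus lowers the utility of $i$ by
	\begin{align*}
		p \, \E\bigl\langle \vec u_I^{(t)}, \, \sigma_i^*(I) - \sigma_i^{(t)}(I) \bigr\rangle
			& \le p \left( R_I^{(T)}/T + \E\bigl\langle \vec w_I, \, \sigma_i^{(t)}(I) - \sigma_i^*(I) \bigr\rangle \right) \\
			& \le \max\{0, R_I^{(T)}\}/T + \kappa.
	\end{align*}
	The first inequality is~\eqref{eq:regret} with $\vec b = \sigma_i^*(I)$.
	The second holds because $p \in [0, 1]$ and two averages of the entries of $\vec w_I$ differ by at most $\kappa$.

	By~\eqref{eq:average}, the expected utility of $i$ before the first swap is $u_i(\sigma_i^*, \bar\sigma_{-i})$.
	Adding up the swaps gives
	\[
		u_i(\sigma_i^*, \bar\sigma_{-i}) - \E \, u_i(\sigma^{(t)}) \le \sum_{I \in \mathcal I_i} \left( \max\{0, R_I^{(T)}\}/T + \kappa \right).
	\]
	Now sum over $i \in \{1, 2\}$.
	The expectations cancel because $u_1 + u_2 = 0$, so the left side becomes $2\epsilon$ by~\eqref{eq:exploitability}, and the right side becomes the claimed bound.
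\end{proof}

\subsection{Proof of Corollary~\ref{cor:cfr}}

\begin{proof}
	We use the standard guarantee for regret matching \citep{cbl}: with at most $m$ actions, if the entries of each observed vector differ from one another by at most $D$, then the regret after $T$ iterations is at most $D\sqrt{mT}$.

	For $I \in \mathcal I_i$, let $q$ be the probability of reaching $I$ against $\sigma_{-i}^{(t)}$ when $i$ makes the moves that lead to $I$.
	If $q = 0$, then $\vec u_I^{(t)}$ vanishes.
	Otherwise, by~\eqref{eq:counterfactual}, each of its entries is $q$ times a conditional expectation of $u_i(z)$.
	In both cases the entries differ by at most $\Delta$, so those of $\vec u_I^{(t)} + \vec w_I$ differ by at most $\Delta + \kappa$.
	Hence $R_I^{(T)} \le (\Delta + \kappa)\sqrt{mT}$, and Theorem~\ref{thm:main} gives the result.
\end{proof}

\end{document}
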